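# Phase Transitions in the Conditioning of Sparse Dirichlet Topic Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral methods for counting the topics in Latent Dirichlet Allocation (LDA) rely on the $V\times K$ word-topic matrix $\Phi$ being well conditioned. We ask how well conditioned it is when the concentration $\beta_0$ of the topic prior stays fixed as the vocabulary grows. We bound the Frobenius norm of $\Phi^+$ for every $\beta_0>0$ and every $K\le V$, and the bound has the exact order whenever $K$ is at least proportional to $V$. We also find the exact order of the least singular value of nearly square and of proportionally rectangular topic matrices. There are two phase transitions: twin topics cause one at $\beta_0=1$, and rare words cause the other at $\beta_0=2$. The proof uses a reverse Hölder inequality and needs no nets.

## 1 Introduction

The number of topics in an LDA model (Blei et al., 2003) is the rank of an observable moment matrix. To read this rank from a finite corpus, one must know how small the nonzero eigenvalues can be, and this depends on the unknown matrix $\Phi$. Gutiérrez (2013) proposed to take that information from the Dirichlet prior. The resulting model selection procedure is calibrated by the bound
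$$\sigma_K(\Phi)\ \ge\ c\sqrt{\frac{V-K}{\beta_0VK}}.\tag{1}$$

On its face, (1) says that sparser topics are always easier to separate. However, $c$ depends on the moments of standardized Gamma variables, whose kurtosis is $3+6V/\beta_0$. The bound therefore says nothing when $\beta_0$ is fixed and $V$ grows. This is the regime in which topics keep their shape: the ranked word probabilities converge to a Poisson–Dirichlet law (Kingman, 1975), and a few words carry most of each topic.

In this paper we ask what replaces (1) for fixed $\beta=\beta_0$. Put $d=V-K+1$ and, for $t\ge1$,
$$b_r(t)=\begin{cases}t^{1/r},&0<r<2,\\ \sqrt{t\log(et)},&r=2,\\ \sqrt t,&r>2.\end{cases}$$
The symbols $\lesssim$ and $\asymp$ denote order in probability (Section 1.3), and $\kappa\in(0,1)$ is any constant.

**Proposition 1.1.** *For every fixed $\beta>0$ and all $1\le K\le V$,*
$$\|\Phi^+\|_F\ \lesssim\ b_\beta(V/d)\,b_{2\beta}(K).$$
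*The two sides have the same order if $K\ge\kappa V$ or if $\beta>1$.*

**Proposition 1.2.** *Fix $\beta>0$.*

*(a) If $V-K$ is bounded, then*
$$\sigma_K(\Phi)\asymp\begin{cases}V^{-3/(2\beta)},&\beta<1,\\ V^{-3/2}(\log V)^{-1/2},&\beta=1,\\ V^{-1/2-1/\beta},&1<\beta<2,\\ V^{-1}(\log V)^{-1/2},&\beta=2,\\ V^{-1},&\beta>2.\end{cases}$$

*(b) If $\kappa V\le K\le(1-\kappa)V$, then $\sigma_K(\Phi)\asymp V^{-1/(2\beta)}$.*

*(c) If $\beta<1$, then $\sigma_K(\Phi)\asymp d^{1/\beta}V^{-3/(2\beta)}$ throughout $\kappa V\le K\le V$.*

Thus (1) holds for all $K$, with a constant independent of $V$, **if and only if $\beta_0>2$**. At $K=\lfloor V/2\rfloor$ it holds if and only if $\beta_0\ge1$.

The two factors in Proposition 1.1 have different causes. In a nearly square matrix, a word has total weight below $s$ with probability about $s^\beta$. Two topics both put all but $s$ of their mass on a given word with probability about $s^{2\beta}$. The quantity $b_r(t)$ is the typical Euclidean norm of $t$ independent variables with tail index $r$, so each cause takes effect when its index falls to 2. The main work is to show that no other structure does more damage.

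### 1.1 Limitations of existing singular value bounds

Chafaï (2010) and Bordenave et al. (2012) study Markov matrices built from a fixed entry distribution, which corresponds to $\beta_0$ proportional to $V$. Cheng et al. (2015) bound $\sigma_K(\Phi)$ for LDA model selection, but their bound is vacuous unless $\beta_0$ is larger than $K$.

The sharp results for independent entries (Rudelson & Vershynin, 2009; Livshyts et al., 2021; Dabagia & Fernandez, 2024) require uniform anti-concentration, which fails here. Bounds for sparse square matrices generally require a growing number of entries per column (Basak & Rudelson, 2017; Rudelson & Tikhomirov, 2019; Li et al., 2026).

With boundedly many entries per column, Litvak et al. (2019) prove a polynomial lower bound for regular digraphs of large degree. Huang et al. (2026) show that the least singular value of typical proportional submatrices tends to zero. Neither result identifies the order.

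### 1.2 Outline

Section 2 recalls the model. Section 3 treats Gamma matrices and then Dirichlet matrices. Section 4 applies the bounds to topic number estimation.

### 1.3 Notation

We write $A^+$ for the pseudoinverse, $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm. Limits are taken as $V\to\infty$, with $K$ an arbitrary function of $V$. We write $X\lesssim Y$ if
$$\lim_{L\to\infty}\limsup_{V\to\infty}\mathbf P(X>LY)=0,$$
and $X\asymp Y$ if also $Y\lesssim X$. In proving such a statement we may pass to subsequences. Constants $c,C>0$ may depend on $\beta$, $\kappa$ and fixed exponents.

For $f\in[0,\infty)^m$ and $p>0$, set
$$|f|_p=\Big(\frac1m\sum_jf_j^p\Big)^{1/p},\qquad |f|_{p,*}=\sup_{s>0}\,s\Big(\frac{\#\{j:f_j\ge s\}}m\Big)^{1/p}.$$
Then $|f|_{p,*}\le|f|_p$ and $|f+g|_{p,*}\le2^{1/p}(|f|_{p,*}+|g|_{p,*})$. Products, powers and inequalities of vectors are coordinatewise.

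## 2 Background

### 2.1 The topic model

The columns $\phi_1,\dots,\phi_K$ of $\Phi$ are independent symmetric Dirichlet vectors with parameter $a=\beta/V$. Each document draws $\mathbf h\sim\mathrm{Dir}(\boldsymbol\alpha)$, and then draws its words independently from $\Phi\mathbf h$. Words are encoded as standard basis vectors.

### 2.2 Spectral properties of the moments

For two distinct tokens $\mathbf x,\mathbf x'$ of a document, let $M_1=\mathbf E[\mathbf x\mid\Phi]$ and $M_2=\mathbf E[\mathbf x\mathbf x'^T\mid\Phi]$. With $\alpha_0=\sum_k\alpha_k$, one has (Anandkumar et al., 2012)
$$M_{1,2}:=M_2-\frac{\alpha_0}{\alpha_0+1}M_1M_1^T=\frac{\Phi\,\mathrm{diag}(\boldsymbol\alpha)\,\Phi^T}{\alpha_0(\alpha_0+1)}.\tag{2}$$

### 2.3 Assumptions

Throughout, $\beta$ is fixed, $K\le V$, and $V$ is large. Section 4 also assumes that $\alpha_0$ is known. Topic $k$ is called *$\epsilon$-relevant* if $\alpha_k/\alpha_0\ge\epsilon$.

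## 3 Singular Value Bounds

A *Gamma matrix* or *Gamma vector* has independent $\mathrm{Gamma}(a,1)$ entries. All its submatrices have full rank almost surely. We use two groups of elementary facts.

**Fact 3.1.** Dividing each column of a Gamma matrix by its sum $S_j$ gives a Dirichlet matrix independent of $(S_j)$. Moreover,
$$\phi_j=\Phi_{ij}e_i+(1-\Phi_{ij})\chi_{ij},$$
where $\chi_{ij}$ is Dirichlet on the other words and independent of $\Phi_{ij}\sim\mathrm{Beta}(a,\beta-a)$.

An entry $\gamma$ satisfies $\mathbf E\gamma^p\le C_p/V$ for $p>0$, and $\mathbf P(\gamma\le s)\le e^{Ca}s^a$. If $S\sim\mathrm{Gamma}(\theta,1)$ with $\beta/2\le\theta\le\beta$, then $cs^\theta\le\mathbf P(S\le s)\le Cs^\theta$ for $s\le1$.

**Fact 3.2.** Let $\psi_r(\mu)=\mu^2\int_0^{1/\mu}t\min(1,t^{-r})\,dt$. For $Z\ge0$,
$$\mathbf E\min(1,\mu^2Z^2)=2\mu^2\int_0^{1/\mu}t\,\mathbf P(Z>t)\,dt.$$
So an upper or lower tail bound of order $\min(1,t^{-r})$ gives the corresponding bound of order $\psi_r(\mu)$.

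For $\mu\le1$, the order of $\psi_r(\mu)$ is $\mu^r$, $\mu^2\log(e/\mu)$ or $\mu^2$, according as $r<2$, $r=2$ or $r>2$. Hence, for $t,L\ge1$,
$$t\,\psi_r\Big(\frac1{Lb_r(t)}\Big)\le CL^{-c},\qquad t\,\psi_r\Big(\frac L{b_r(t)}\Big)\ge cL^{c},\tag{3}$$
where the second inequality requires $L\le b_r(t)$.

### 3.1 Distance bounds for matrices with i.i.d. entries

**Theorem 3.3.** *Let $m\in\{V-1,V\}$ and $1\le d\le m$. Let $\Pi$ be the orthogonal projection onto the kernel of an $(m-d)\times m$ Gamma matrix, and let $\gamma$ be an independent Gamma vector. Then*
$$\|\Pi\gamma\|\asymp1/b_\beta(V/d).$$

The proof needs four lemmas. The first two are routine.

**Lemma 3.4 (Gamma sums).** *Let $\gamma$ be a Gamma vector of length $m\le V$.*

*(i) If $|f|_{p,*}\le1$, then for $t>0$,*
$$\sum_j\mathbf P(\gamma_jf_j>t)\le C\frac mVt^{-p},\qquad\mathbf P\Big(\sum_j\gamma_jf_j>t\Big)\le Ct^{-p}.$$

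*(ii) If at least $\delta V$ of the fixed vectors $u_j$ have norm at least 1, then for $s<1$,*
$$\mathbf P\Big(\Big\|\sum_j\gamma_ju_j\Big\|\le s^2\Big)\le C(s^{\delta\beta}+s).$$

*Proof.* (i) The first sum equals $\mathbf E\#\{j:f_j>t/\gamma_1\}\le mt^{-p}\mathbf E\gamma_1^p$. The same estimate holds with $p'=\min(p,1/2)$ in place of $p$.

Put $\xi_j=\min(1,\gamma_jf_j/t)$ and fix an integer $k\ge p/p'$. Integrating the tails gives $\sum\mathbf E\xi_j\le Ct^{-p'}$ and $\sum\mathbf E\xi_j^k\le Ct^{-p}$. For $t\ge1$, Rosenthal's inequality yields
$$\mathbf P\Big(\sum\xi_j\ge1\Big)\le\mathbf E\Big(\sum\xi_j\Big)^k\le C\Big[\Big(\sum\mathbf E\xi_j\Big)^k+\sum\mathbf E\xi_j^k\Big]\le Ct^{-p}.$$

(ii) Except with probability $Cs^{\delta\beta}$, some $j$ has $\|u_j\|\ge1$ and $\gamma_j>s$. Condition on the first such index and on all the other coordinates. The density of $\gamma_j$ is then at most $C/s$, and the event confines $\gamma_j$ to an interval of length at most $2s^2$. ∎

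**Lemma 3.5 (Spreading).** *Let $f\in[0,\infty)^m$ and $W>0$ be random, with $|f|_r\lesssim W\lesssim|f|_q$ for some $q<r$. For every $\eta>0$ there is $\delta>0$ such that, for large $V$, at least $\delta m$ coordinates exceed $\delta W$ with probability at least $1-\eta$.*

*If in addition the coordinates are identically distributed and $f_1\lesssim\mu$ for a deterministic $\mu$, then $W\lesssim\mu$.*

*Proof.* Let $\tau$ be the fraction of coordinates above $|f|_q/2$. Hölder's inequality gives $(1-2^{-q})|f|_q^q\le\tau^{1-q/r}|f|_r^q$, so $\tau\gtrsim1$. For the second claim, the probability that $\delta m$ coordinates exceed $L\mu$ is at most $\mathbf P(f_1>L\mu)/\delta$. ∎

The next lemma is deterministic. It gives one vector that dominates the normalized diagonal of an inverse Gram matrix, whatever the last row is.

**Lemma 3.6 (Envelope).** *Let $B$ be a positive definite $m\times m$ matrix, and let $Q(f)=|wf|_{p,*}$ for positive weights $w$. For $R\in\mathbf R^m$ put $f^R_j=((B+RR^T)^{-1})_{jj}^{1/2}$. Then*
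$$\bar f:=\sup_R\frac{f^R}{Q(f^R)}\qquad\text{satisfies}\qquad Q(\bar f)\le C_p.$$

*Proof.* The case $m=1$ is trivial, so let $m\ge2$. Put $u_j=B^{-1/2}e_j$ and $h_j=\|u_j\|$. For a line $\omega$ through the origin put $g^\omega_j=\mathrm{dist}(u_j,\omega)$, so that $g^\omega\neq0$.

If $\omega$ contains $v=B^{-1/2}R$ and $s^2=1/(1+\|v\|^2)$, then
$$(f^R)^2=(1-s^2)(g^\omega)^2+s^2h^2.$$
Thus $f^R$ lies between the maximum and the sum of $\sqrt{1-s^2}\,g^\omega$ and $sh$. It follows that
$$\frac{f^R}{Q(f^R)}\le\frac{g^\omega}{Q(g^\omega)}+\frac h{Q(h)}.$$

Let $\omega_0$ minimize $Q(g^\omega)$, and put $\tau=\sin\angle(\omega,\omega_0)$. The sine of the angle is a metric on lines, so
$$\tau h\le g^\omega+g^{\omega_0},\qquad g^\omega\le g^{\omega_0}+\tau h.$$
The first inequality gives $\tau Q(h)\le C_pQ(g^\omega)$. The second then gives
$$\frac{g^\omega}{Q(g^\omega)}\le\frac{g^{\omega_0}}{Q(g^{\omega_0})}+C_p\frac h{Q(h)}.$$
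The right side does not depend on $\omega$, and the lemma follows. ∎

For an $\ell\times m$ Gamma matrix $A$ with $3\le\ell\le V$, define
$$\rho_{ij}=1+\frac{\sum_{l\ne i}A_{lj}}{\max_{l\ne i}A_{lj}},\qquad\rho_j=\max_i\rho_{ij}.$$
These weights do not change when a column is rescaled. They also have bounded moments of all orders. Indeed, let $x$ be the second largest entry of column $j$. Then $\rho_j\le3+\sum_lU_l$, where the $U_l$ are the $\ell-2$ smallest entries divided by $x$. Given $x$, they form an i.i.d. sample with density proportional to $u^{a-1}e^{-xu}$ on $[0,1]$, which has mean at most $a$. Hence
$$\mathbf Ee^{\rho_j}\le e^3(1+2a)^V\le C.\tag{4}$$

The key lemma rests on an idea familiar from sparse matrices (see Basak & Rudelson, 2017): a row equation cannot contain only one large term. The envelope lets us bound the occurrence of two large terms by independent events, which doubles the tail exponent.

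**Lemma 3.7 (Tail doubling).** *Let $A$ be an $\ell\times m$ Gamma matrix with $3\le\ell\le V$ and $m\le V$.*

- *If $m\le\ell$, put $f_j=\|e_j^TA^+\|$ and $\iota=1$.*
- *If $m>\ell$, put $f_j=\|\Pi e_j\|$ and $\iota=0$, where $\Pi$ projects onto $\ker A$.*

*Fix $p>0$ and let $W=|\rho^3f|_{p,*}$. Then for all $t>0$,*
$$\mathbf P\big(S_1f_1>t(W+\iota)\big)\le Ct^{-2p}.$$

*Proof.* Let $G=(A^TA+\lambda I)^{-1}$. It suffices to prove the bound for $f_j=G_{jj}^{1/2}$ and $\iota=1$, uniformly in $\lambda>0$. As $\lambda\to0$, we have $G\to(A^TA)^{-1}$ in the first case and $\lambda G\to\Pi$ in the second, so Fatou's lemma then gives the claim.

Since $\|\sum_jA_{ij}G^{1/2}e_j\|^2=(AGA^T)_{ii}\le1$, we have
$$A_{ij}f_j\le1+\sum_{k\ne j}A_{ik}f_k.\tag{5}$$

Fix $i$ and condition on all the other rows, which determine the $\rho_{ij}$. Apply Lemma 3.6 with $R$ equal to row $i$, $B=G^{-1}-RR^T$ and $w_j=\rho_{ij}^3$. It gives a vector $\bar f$, determined by the other rows, with $Q(\bar f)\le C$ and $f\le Q(f)\bar f\le W\bar f$.

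Let $E_{ij}$ be the event that $A_{ij}$ is the largest entry of its column and $S_jf_j>t(W+1)$. On this event $S_j\le\rho_{ij}A_{ij}$. By (5), it implies both
$$A_{ij}\bar f_j>t/\rho_{ij}\qquad\text{and}\qquad1+\sum_{k\ne j}A_{ik}\bar f_k>t/\rho_{ij}.$$
These two events are conditionally independent. By Lemma 3.4(i), the second has probability at most $C(\rho_{ij}/t)^p$.

If $2^h\le\rho_{ij}<2^{h+1}$, the first event implies $A_{ij}\rho_{ij}^3\bar f_j>4^ht$. By the same lemma, its probabilities over these $j$ sum to at most $C(m/V)(4^ht)^{-p}$. Therefore
$$\sum_j\mathbf P(E_{ij})\le C\frac mVt^{-2p}\sum_{h\ge0}2^{-hp}.$$
Sum over the $\ell\le V$ rows and use the exchangeability of the $m$ columns. ∎

*Proof of Theorem 3.3.* Put $f_j=\|\Pi e_j\|$ and $b=b_\beta(V/d)$. Then $f_j\le1$ and $\sum f_j^2=d$, so at least $d/2$ indices have $f_j^2\ge d/(2m)$. If $d/V$ is bounded below, Lemma 3.4 gives $\|\Pi\gamma\|\asymp1$.

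We may therefore assume $d/V\to0$. The column sums have shape $\theta=(m-d)a$, with $0\le\beta-\theta\le2\beta d/V$. In particular $b^{\beta-\theta}\to1$. The Sherman–Morrison formula gives
$$f_1^2=\frac1{1+S_1^2H},\tag{6}$$
where $H>0$ depends only on the other columns and on the direction of the first. So $H$ is independent of $S_1$.

*Step 1: a typical coordinate is at most of order $1/b$.* By (6) and Facts 3.1 and 3.2,
$$d/m=\mathbf Ef_1^2\ge c\,\psi_\beta(\mu)\,\mathbf P(H\le\mu^{-2}).$$
Taking $\mu=L/b$ in (3) gives $H\gtrsim b^2$. Hence $f_1\lesssim1/b$.

*Step 2: coordinates near 1 carry little of the trace.* For $0<\eta\le1/2$, put $g_j=f_j\mathbf 1\{f_j^2\le1-\eta\}$. We claim that
$$\mathbf P\Big(\sum g_j^2<d/2\Big)\le C\eta^{\beta/4}+o(1).\tag{7}$$
If $f_1^2>1-\eta$, then $S_1^2H<2\eta$. Conditioning on $H$ gives
$$\mathbf P(S_1^2H<2\eta,\ H\ge1)\le C\eta^{\theta/2}\,\mathbf P(S_1^2H<1)\le C\eta^{\beta/4}\,\mathbf Ef_1^2.$$

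If $H<1$ and $S_1\ge1$, then $S_1f_1>1/2$. So $\mathbf P(H<1)\le C\,\mathbf P(S_1f_1>1/2)$. Hölder's inequality gives $|\rho^3f|_{3/2,*}\le|\rho^3|_6\sqrt{d/m}$. By Lemma 3.7 with $p=3/2$, and by (4),
$$\mathbf P(S_1f_1>1/2)\le\mathbf P\big(|\rho^3|_6>(m/d)^{1/12}\big)+C(d/m)^{5/4}=o(d/m).$$
The expected number of truncated coordinates is thus at most $(C\eta^{\beta/4}+o(1))d$. Markov's inequality gives (7).

*Step 3: the tail of the remaining coordinates.* Let $\vartheta=\min(\beta,2)$, $p=3\vartheta/4$, $W=|\rho^3f|_{p,*}$ and $\nu=\min(\theta,5\vartheta/4)$. By Lemma 3.7, $Z=S_1f_1/W$ satisfies $\mathbf EZ^\nu\le C$. We claim that
$$\mathbf P(g_1>tW)\le C_\eta t^{-\nu}.\tag{8}$$

Rescale the first column so that its sum is an independent copy $\tilde S$ of $S_1$, and mark the resulting quantities with tildes. Then $\tilde\rho=\rho$, and $\tilde Z$ is a copy of $Z$ independent of $S_1$.

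The new kernel lies in $\ker A+\mathbf Re_1$. The projection onto this space is $\Pi+vv^T/(1-f_1^2)$, where $v=(I-\Pi)e_1$. Hence, for $k\ne1$,
$$\tilde f_k^2\le f_k^2+\frac{\Pi_{1k}^2}{1-f_1^2}\le\frac{f_k^2}{1-f_1^2}.$$
When $S_1\le1\le\tilde S$, (6) gives $\tilde f_1\le f_1$ and $S_1f_1\le\tilde S\tilde f_1$. If also $g_1>0$, then $\tilde W\le W/\sqrt\eta$, and so $g_1/W\le\tilde Z/(S_1\sqrt\eta)$. When $S_1>1$, we simply have $g_1/W\le Z$. Therefore
$$\mathbf P(g_1>tW)\le\mathbf P(Z>t)+\frac{\mathbf P\big(S_1<\tilde Z/(t\sqrt\eta)\big)}{\mathbf P(\tilde S\ge1)}.$$
Since $\mathbf P(S_1<s)\le Cs^\nu$ for all $s>0$, this proves (8).

*Step 4: $W\gtrsim1/b$.* Fix $L$ and let $\mu=1/(Lb)$. If $\beta\le2$, then $\nu=\theta$, and for large $V$ we have $t^{-\nu}\le2t^{-\beta}$ on $[1,1/\mu]$. If $\beta>2$, then $\nu$ stays above a constant larger than 2. In both cases, (8) and Fact 3.2 give
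$$\mathbf P\Big(W\le\mu,\ \sum g_j^2\ge\frac d2\Big)\le\frac{2m}d\,\mathbf E\min\Big(1,\frac{\mu^2g_1^2}{W^2}\Big)\le C_\eta\frac Vd\psi_\beta(\mu)\le C_\eta L^{-c}.$$
Combine this with (7), choosing first $\eta$ small and then $L$ large.

*Step 5: the reverse Hölder inequality.* Take $\eta=1/2$, $q=0.8\vartheta$ and $r=0.9\vartheta$. At most $2d$ coordinates are truncated, so $|f|_r^r\le|g|_r^r+2d/m$. By (8), $|g|_r\lesssim W$. By Step 4, $(d/m)^{1/r}\le C/b\lesssim W$. Since $p<q$, Hölder's inequality and (4) give $W\le|\rho^3f|_p\lesssim|f|_q$. Thus
$$|f|_r\lesssim W\lesssim|f|_q.$$

By Lemma 3.5 and Step 1, $W\lesssim1/b$, and a positive fraction of the $f_j$ are at least of order $W$. Also $|f|_{p,*}\le W$. Conditionally on $A$, the two parts of Lemma 3.4 apply to $\Pi\gamma=\sum_j\gamma_j\Pi e_j$. They give $\|\Pi\gamma\|\asymp W\asymp1/b$. ∎

### 3.2 Singular value bounds for Dirichlet matrices

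Let $D_j$ be the distance from $\phi_j$ to the span of the other columns, and put $y_j=1/D_j$. Then $y_j$ is the norm of row $j$ of $\Phi^+$, so $\|\Phi^+\|_F=\|y\|$ (Tao et al., 2010, Lemma A.4). Also $y_j\ge1$, because $\|\phi_j\|\le1$. From now on $b=b_\beta(V/d)$ with $d=V-K+1$. Theorem 3.3 and Fact 3.1 give
$$y_1\asymp b.\tag{9}$$

**Theorem 3.8.** *For all $K\le V$, $\|\Phi^+\|_F\lesssim b\,b_{2\beta}(K)$. If $K\le(1-\kappa)V$, then also $\|\Phi^+\|\lesssim K^{1/(2\beta)}$.*

*Proof.* Apply Lemma 3.7 with $p=\beta$ to the Gamma matrix $\Phi\,\mathrm{diag}(S)$. Here $f=y/S$, so
$$\mathbf P\big(y_1>t(W+1)\big)\le Ct^{-2\beta},\qquad W=|w/S|_{\beta,*},\quad w=\rho^3y.\tag{10}$$

The vector $w$ is a function of $\Phi$, hence independent of $S$. We bound $W$ by the weak-norm argument of Marcus & Pisier (1984). Given $\Phi$, the events $\{w_j/S_j\ge L|w|_\beta(K/k)^{1/\beta}\}$ are independent, and their probabilities sum to at most $CkL^{-\beta}$. The probability that at least $k$ of them occur is at most
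$$(CkL^{-\beta})^k/k!\le(CeL^{-\beta})^k.$$
Summing over $k$ gives $W\lesssim|w|_\beta$.

Choose $\beta<q<r<2\beta$. By (10), Hölder's inequality, (4) and $y\ge1$,
$$|y|_r\lesssim W+1\lesssim|y|_q.$$
Lemma 3.5 and (9) now give $W+1\lesssim b$. Finally, (10) and Fact 3.2 give
$$\mathbf P\big(\|y\|>(W+1)/\mu\big)\le K\,\mathbf E\min\Big(1,\frac{\mu^2y_1^2}{(W+1)^2}\Big)\le CK\psi_{2\beta}(\mu).$$
The first claim follows from (3) with $\mu=1/(Lb_{2\beta}(K))$.

For the second claim we may assume $K\to\infty$. We obtain $\Phi$ by deleting random columns from a larger matrix, and argue as in the analysis of uniform Nyström sampling (Bach, 2013).

Let $\Phi'$ be a Dirichlet matrix with $K'=\lceil(1+\kappa/2)K\rceil$ columns. Its scale $W$ in (10) satisfies $W+1\lesssim1$. Rank the rows $u_j$ of $\Phi'^+$ by decreasing norm, and let block $h\ge0$ consist of the ranks in $[2^h,2^{h+1})$. By (10) and Markov's inequality, all norms in block $h$ are at most
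$$Y_h=L(W+1)(2^{-h/2}K')^{1/(2\beta)},$$
except with probability $CL^{-2\beta}2^{-h/2}$. Condition on a realization for which this holds for every $h$.

Mark each column independently with probability $\pi=\kappa/4$. Let $U_h$ be the sum of $u_ju_j^T$ over block $h$, and let $U_h'$ be the same sum over its marked indices. Put $\lambda_h=8L(h+1)Y_h^2/\pi$.

We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). If independent positive semidefinite $n\times n$ matrices have norms at most $R$ and their means sum to $I$, then their sum dominates $I/2$ except with probability $ne^{-1/(8R)}$.

Work on the range of $U_h$ and conjugate by $(U_h+\lambda_hI)^{-1/2}$. Split the deterministic term $\lambda_hI$ into small pieces, so that the bound applies with $R=Y_h^2/(\pi\lambda_h)$. Except with probability $2^he^{-L(h+1)}$, we obtain
$$\pi^{-1}U_h'+\lambda_hI\succeq\tfrac12(U_h+\lambda_hI).$$
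The sum of these probabilities tends to zero as $L\to\infty$.

Suppose the inequality holds for every $h$. Let $z$ vanish on the marked columns, and put $v=\Phi'z$. Then $\langle u_j,v\rangle=z_j$, so $U_h'v=0$. Hence
$$\|z\|^2=\sum_hv^TU_hv\le\|v\|^2\sum_h\lambda_h\le CL^3(W+1)^2K^{1/\beta}\|\Phi'z\|^2.$$
With probability tending to one, at least $K$ columns are unmarked. The marks are independent of $\Phi'$, so the first $K$ unmarked columns have the law of $\Phi$. ∎

### 3.3 Matching bounds from twin topics

**Theorem 3.9.** *If $K\ge\kappa V$, then*
$$\|\Phi^+\|_F\gtrsim b\,b_{2\beta}(V),\qquad\|\Phi^+\|\gtrsim b\,V^{1/(2\beta)}.$$
*If $d$ is bounded, then $\|\Phi^+\|\gtrsim b\,b_{2\beta}(V)$.*

For $j<k$, put $\varepsilon_{ijk}=\max(1-\Phi_{ij},1-\Phi_{ik})$. Let $j(i)<k(i)$ locate the two largest entries of row $i$, and abbreviate the subscript $(i,j(i),k(i))$ to $i$. Let $\mathcal I=\{i:\varepsilon_i<1/2\}$. The pairs $\{j(i),k(i)\}$ with $i\in\mathcal I$ are disjoint, since a column has at most one entry above $1/2$.

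**Lemma 3.10.** *Let $K\ge\kappa V$. Let $\zeta_{ijk}>0$ be identically distributed, with $\zeta_{ijk}\lesssim1$ and with $\zeta_{ijk}$ independent of $(\Phi_{ij},\Phi_{ik})$. Then*
$$\sum_{i\in\mathcal I}(\varepsilon_i\zeta_i)^{-2}\gtrsim b_{2\beta}(V)^2,\qquad\max_{i\in\mathcal I}(\varepsilon_i\zeta_i)^{-1}\gtrsim V^{1/(2\beta)}.$$

*Proof.* For $s\le1/2$, the probability $\mathbf P(1-\Phi_{ij}<s)$ is of order $s^{\beta-a}/V$. The entries of a row are independent. So $\mathbf P(\varepsilon_i<s)$ and $\sum_{j<k}\mathbf P(\varepsilon_{ijk}<s)$ are both of order $s^{2(\beta-a)}\ge s^{2\beta}$.

Let $F:[0,1]\to[0,1]$ be nonincreasing and vanish on $[1/2,1]$, and put $X=\sum_iF(\varepsilon_i)$. The term $F(\varepsilon_i)$ is a nondecreasing function of row $i$. By Fact 3.1, the conditional mean of any other term given row $i$ is a nonincreasing function of that row. Harris's inequality makes the covariances nonpositive, so $\mathrm{Var}\,X\le\mathbf EX$. Also
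$$\mathbf E\sum_{i:\,\zeta_i>L}F(\varepsilon_i)\le\sum_i\sum_{j<k}\mathbf EF(\varepsilon_{ijk})\,\mathbf P(\zeta_{ijk}>L)\le C\,\mathbf P(\zeta_{112}>L)\,\mathbf EX.$$
Hence $\sum_{i:\,\zeta_i\le L}F(\varepsilon_i)\ge\mathbf EX/4$, except with probability $4/\mathbf EX+C\,\mathbf P(\zeta_{112}>L)$.

For the first claim, take $F(s)=\min(1,\mu^2/s^2)\mathbf 1\{s<1/2\}$ with $\mu=L/b_{2\beta}(V)$. For the second, take $F(s)=\mathbf 1\{s<LV^{-1/(2\beta)}\}$. In both cases $\mathbf EX\ge cL^c$, using (3) in the first. For large $L$, outside the exceptional event, the sum is at least $b_{2\beta}(V)^2/L^4$ and the maximum is at least $V^{1/(2\beta)}/L^2$. ∎

*Proof of Theorem 3.9.* Let $\Pi$ project onto the orthogonal complement of all columns other than $j$ and $k$. When $\varepsilon_{ijk}<1/2$, cancelling coordinate $i$ gives
$$D_j\le\Big\|\Pi\Big(\phi_j-\frac{\Phi_{ij}}{\Phi_{ik}}\phi_k\Big)\Big\|\le\frac{2\varepsilon_{ijk}\zeta_{ijk}}b,\qquad\zeta_{ijk}:=b\big(\|\Pi\chi_{ij}\|+\|\Pi\chi_{ik}\|\big).$$
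By Fact 3.1, $\zeta_{ijk}$ is independent of $(\Phi_{ij},\Phi_{ik})$. Moreover,
$$\|\Pi\chi_{ij}\|\le\|\Pi\phi_j\|+2\Phi_{ij}\lesssim1/b.$$
Here we used Theorem 3.3 with corank $d+1$, and $\Phi_{ij}\lesssim V^{-1/p}$ for every $p>0$. Lemma 3.10 gives the first two claims.

For the last claim, extend $\Phi$ to $V+1$ independent columns. Let $x$ be the kernel vector of the extended matrix with $x_{V+1}=-1$. For $j<k\le V$, let $z$ be a unit vector with $z_i=0$ that is orthogonal to all $\phi_l$ with $l\le V$, $l\ne j,k$. Then
$$\langle z,\phi_{V+1}\rangle=x_j(1-\Phi_{ij})\langle z,\chi_{ij}\rangle+x_k(1-\Phi_{ik})\langle z,\chi_{ik}\rangle.$$
Therefore $x_j^2+x_k^2\ge(\varepsilon_{ijk}\zeta_{ijk})^{-2}$, where now
$$\zeta_{ijk}=\frac{(\langle z,\chi_{ij}\rangle^2+\langle z,\chi_{ik}\rangle^2)^{1/2}}{|\langle z,\phi_{V+1}\rangle|}.$$
This variable is independent of $(\Phi_{ij},\Phi_{ik})$. It is $\lesssim1$ by Theorem 3.3 with $m=V-1$ and corank 1. Lemma 3.10, applied to the first $V$ columns, gives $\|x\|\gtrsim b_{2\beta}(V)$. By exchangeability,
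$$|x_l|/\|x\|\lesssim1/b_{2\beta}(V)\quad\text{for each }l.\tag{11}$$

Let $B$ consist of the first $K-1$ columns. For the $d+1$ indices $l\ge K$, put $v_l=B^+\phi_l$. The first $K-1$ coordinates of $x$ form the vector $-\sum_{l\ge K}x_lv_l$. The $v_l$ are i.i.d. given $B$, so Jensen's inequality gives
$$\mathbf P(\|v_K\|\le t)^{d+1}\le\mathbf P\Big(\max_{l\ge K}\|v_l\|\le t\Big)\le\mathbf P\Big(\|x\|\le(1+t)\sum_{l\ge K}|x_l|\Big).$$
For bounded $d$, (11) now implies $\|v_K\|\gtrsim b_{2\beta}(V)$.

As in Rudelson & Vershynin (2008), we test $\Phi$ on the vector $(-v_K,1)$. Its image has norm $D_K$, so $\|\Phi^+\|\ge y_K\|v_K\|$. Apply (9). ∎

*Proof of Propositions 1.1 and 1.2.* Combine Theorems 3.8 and 3.9 with $1/\sigma_K(\Phi)=\|\Phi^+\|\le\|\Phi^+\|_F$. The only remaining case is the lower bound in Proposition 1.1 for $\beta>1$ and $K\le V/2$. It follows from $y\ge1$. ∎

## 4 Applications

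### 4.1 Calibration of spectral model selection

The procedure of Gutiérrez (2013) uses
$$\tilde\alpha_K=c\,\alpha_0(\alpha_0+1)\frac{\beta VK}{V-K}\,\lambda_K(M_{1,2})$$
as an upper estimate of the smallest topic weight. For equal weights, (2) gives
$$\frac{\tilde\alpha_K}{\alpha_K}=c\,\frac{\beta VK}{V-K}\,\sigma_K(\Phi)^2.$$
If $\beta>2$, this ratio is bounded below in probability, uniformly over $K<V$. If $\beta\le2$ and $K=V-1$, or if $\beta<1$ and $K=\lfloor V/2\rfloor$, it tends to zero. In those cases no constant $c$ makes $\tilde\alpha_K$ an upper estimate, even with exact moments.

### 4.2 Topic number estimation

Our bounds give a guarantee for eigenvalue thresholding, as used by Cheng et al. (2015), at every fixed concentration. Take one pair of tokens from each of $N$ independent documents. Let $\hat M_{1,2}$ be the symmetrized plug-in estimate of (2), and let $\hat K$ count its eigenvalues above $\tau=6/(\delta\sqrt N)$.

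**Corollary 4.1.** *Suppose that $k\ge1$ of the $K$ topics are $\epsilon$-relevant. Let $\Lambda=b_\beta(V/(V-k+1))\,b_{2\beta}(k)$; if $k\le V/2$, one may instead take $\Lambda=k^{1/(2\beta)}$. For $V$ large and*
$$N\ge C(\beta,\delta)\,(\alpha_0+1)^2\,\Lambda^4/\epsilon^2,$$
*we have $k\le\hat K\le K$ with probability at least $1-\delta$.*

*Proof.* Both empirical moments are averages of independent terms of Frobenius norm at most 1. This gives $\mathbf E\|\hat M_{1,2}-M_{1,2}\|\le3/\sqrt N$, so the error is at most $\tau$ with probability at least $1-\delta/2$.

Apply Theorem 3.8 to the $k$ relevant columns. By (2), with probability at least $1-\delta/2$,
$$\lambda_k(M_{1,2})\ge\frac{c(\beta,\delta)\,\epsilon}{(\alpha_0+1)\Lambda^2}>2\tau.$$
Since $M_{1,2}$ has rank $K$, Weyl's inequality completes the proof. ∎

## 5 Conclusions and Further Work

At fixed concentration, the conditioning of a Dirichlet topic matrix is governed by rare words and twin topics. Their effects multiply, and they produce phase transitions at $\beta_0=2$ and $\beta_0=1$.

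Our results give orders in probability, without limiting distributions. For $\beta_0\ge1$ and $1\ll V-K\ll V$, we determine $\|\Phi^+\|_F$, but our two bounds on $\sigma_K(\Phi)$ do not match. We conjecture that $1/\sigma_K(\Phi)\asymp b_\beta(V/d)\max\{\sqrt{V/d},\,V^{1/(2\beta)}\}$ in that range.
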